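\documentclass[conference, onecolumn, letterpaper]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tI}{\widetilde{I}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\CE}{C_{\mathrm{E}}}
\newcommand{\rc}{r_{\mathrm{c}}}

\begin{document}
\title{The Quantum Reverse Shannon Theorem for Unknown Channels, and its Error Exponent below a Critical Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
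Protocols for quantum channel simulation are built from a description of the channel.
We show that a black box is enough.
For each rate $r$ and given finite dimensions, a single entanglement-assisted protocol, in which the sender calls the box exactly $n$ times, simulates $n$ uses of every channel whose entanglement-assisted capacity is below $r$.
Its worst-case infidelity decays with at least the strong converse exponent of entanglement-assisted coding.
Between the capacity and a critical rate, which is no smaller than the max-information of the channel, we prove that this exponent is optimal.
The converse covers all protocols with $n+o(n)$ adaptive calls that must work on an open set of channels closed under input and output unitaries.
\end{abstract}

\section{Introduction}
This paper is about simulating a quantum channel that neither party knows.
In the usual task, Alice and Bob are given a description of a channel $\N$ and unlimited entanglement, and they reproduce $n$ uses of $\N$ with one classical message.
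By the \emph{quantum reverse Shannon theorem}~\cite{BSST,BDHSW,BCR}, the least rate of this message is the entanglement-assisted capacity $\CE(\N)$.
Cao, Jain and Tomamichel~\cite{CJT} showed by a minimax argument that not knowing the \emph{input} costs nothing beyond the cost of the worst known input, which reduces the task to state splitting.
For a specified channel, one also knows the error exponent at low rates~\cite{LY}, the moderate deviations~\cite{RTB}, the second-order term~\cite{SO} and the strong converse exponent~\cite{SC}.

We ask what it costs not to know the \emph{channel}.
Suppose that Alice only has a device implementing $\N$ in her laboratory.
Classically this does not affect the rate, since she can copy her input, run the device, and use the joint type of the two words~\cite{BSST,BDHSW}.
A quantum input cannot be copied, and the device does not hand over the environment that state splitting relies on.
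Running the device and then compressing its outputs is mixed-state compression, which generically costs the full output entropy in qubits, even with free entanglement~\cite{KI,KW}.
Learning the channel from $N$ calls leaves a statistical error of order $N^{-1/2}$, which shows in $n$ uses unless $N\gg n$.

We prove two results for finite-dimensional channels. Both are stated in terms of the sandwiched R\'enyi mutual information $\tI_\alpha(\N)$ and
\begin{equation}\label{eq:e}
e_\N(r)\coloneqq\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big(r-\tI_\alpha(\N)\big).
\end{equation}
First, one protocol of rate $r$, with exactly $n$ calls, has worst-case infidelity at most $\mathrm{poly}(n)\,2^{-ne_\N(r)}$ for all channels $\N$ of the given dimensions at once (Proposition~\ref{prop:ach}).
Hence the reverse Shannon theorem holds for black boxes, at the same rate $\CE(\N)$ (Theorem~\ref{thm:rate}).
Second, for $r$ between $\CE(\N)$ and a critical rate, no protocol with $n+o(n)$ adaptive calls has a better exponent uniformly on a unitarily invariant neighborhood of $\N$, however small (Theorem~\ref{thm:exp}).
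The function~\eqref{eq:e} is the strong converse exponent of entanglement-assisted coding~\cite{GW,LYsc}.
For $\CE(\N)<r<\tI_2(\N)$ it is strictly smaller than the exponent for a known channel~\cite{LY}.
Ignorance of the channel is therefore free in rate but, unlike ignorance of the input, has a price in reliability.

The protocol starts with the random dilation superchannel of~\cite{GMZFL,YNM} and continues with convex splitting~\cite{ADJ}, analyzed through universal permutation-invariant states as in~\cite{HT}.
Universal protocols are known for other tasks, including state merging and channel coding~\cite{BBJ,WMT,RGLEL,MU}.
What we add to these tools is a choice of the state to be split that gives the exponent~\eqref{eq:e} for every channel, and the converse.
The converse treats a protocol as a polynomial in the Stinespring isometry, in the spirit of the polynomial method~\cite{BBCMW}, and extrapolates from channels on which it is accurate to a channel that it cannot simulate.

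Section~\ref{sec:task} defines the task.
Section~\ref{sec:oneshot} gives the protocol and bounds for every blocklength.
Sections~\ref{sec:first} and~\ref{sec:exp} determine the rate and the error exponent.

\section{Black-Box Simulation and Quantum State Splitting}\label{sec:task}
All systems are finite-dimensional, logarithms are to base two, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$.
Fix an input system $\A$ and an output system $\B$.
An $(n,N,M)$ \emph{black-box protocol} is a quantum circuit with three stages:
\begin{itemize}
\item the preparation of a shared state on $\K'\K$;
\item an operation by Alice on $\A^n\K'$ that produces a classical message $m\in[M]$;
\item an operation by Bob on $m$ and $\K$ that produces $\B^n$.
\end{itemize}
The circuit contains $N$ slots, or \emph{calls}, for a channel from $\A$ to $\B$.
They may sit in any stage, with arbitrary processing between them.
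Filling every slot with $\N$ gives a channel $\widetilde\N$ from $\A^n$ to $\B^n$.
The \emph{error} $\epsilon(\N)$ is defined by
\[
\epsilon(\N)^2\coloneqq1-\min_\psi F\big(\widetilde\N(\psi),\N^{\otimes n}(\psi)\big),
\]
where $\psi$ ranges over states of $\A^n$ and a reference.
It bounds half the diamond distance from above.
For a set $\cS$ of channels, let $\epsilon^\star(\cS;n,N,M)$ be the infimum of $\sup_{\N\in\cS}\epsilon(\N)$ over all $(n,N,M)$ protocols.
When $\cS$ has one element, the calls are useless and this is the task of~\cite{CJT}.

Let $\R\cong\A$ and $\E\cong\R\B$.
For an operator $W:\A\to\B\E$, write $\ket W\coloneqq(I_\R\otimes W)\sum_i\ket{ii}$.
The canonical purification of the unnormalized Choi operator $J$ of $\N$ is $\ket V$, where $V$ is a Stinespring isometry that depends continuously on $\N$.
An input $\rho$ leads to the vector $\ket{V\rho^{1/2}}$, with marginals $\rho_{\R\B}$ and $\rho_\R=\rho^T$.
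In \emph{state splitting}, Alice holds $\B\E$ and has to transfer $\B$ to Bob.

With $\tD_\alpha$ the sandwiched R\'enyi divergence, let $\tI_\alpha(\N)\coloneqq\max_\rho\inf_{\sigma>0}\tD_\alpha(\rho_{\R\B}\|\rho_\R\otimes\sigma)$ for $\alpha>1$.
It is additive under tensor products and decreases to $\CE(\N)$ as $\alpha\downarrow1$~\cite{GW}.
The function $u\mapsto u\tI_{1+u}(\N)$ is convex, because this holds for each fixed input~\cite{HT}.
Throughout, $s\in(0,1)$ and $\alpha$ are related by $s=(\alpha-1)/\alpha$. We put
\[
\Lambda_\N(s)\coloneqq s\,\tI_\alpha(\N),\qquad
\rc(\N)\coloneqq\sup_{0<s<s'<1}\frac{\Lambda_\N(s')-\Lambda_\N(s)}{s'-s}.
\]
Thus $e_\N(r)=\sup_s\,(sr-\Lambda_\N(s))$.
The function $\Lambda_\N$ is convex, being a perspective transform of $u\tI_{1+u}$.
The \emph{critical rate} $\rc(\N)$ is its slope at $1$, and is at least the max-information $\lim_{\alpha\to\infty}\tI_\alpha(\N)$.

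\begin{lemma}\label{lem:var}
For states $\rho$ on $\A$, $\tau$ on $\E$ and $\sigma>0$ on $\B$, let
$q_s(\rho,\tau,\sigma)\coloneqq\tr\big[V\rho^{1-s}V^\dagger(\sigma^{-s}\otimes\tau^s)\big]$.
Then
\begin{equation}\label{eq:var}
2^{\Lambda_\N(s)}=\max_{\rho,\tau}\inf_\sigma q_s=\inf_\sigma\max_{\rho,\tau}q_s .
\end{equation}
Moreover, $\Lambda_\N(s)$ is continuous in $\N$, uniformly in $s$.
\end{lemma}
\begin{proof}
We have $s\tD_\alpha(\rho_{\R\B}\|\rho_\R\otimes\sigma)=\log\|Y\|_\alpha$, where $Y$ is the $\R\B$ marginal of $\ket{\sigma^{-s/2}V\rho^{(1-s)/2}}$.
The $\E$ marginal $Z$ has the same nonzero spectrum, and $\|Z\|_\alpha=\max_\tau\tr Z\tau^s$.
Hence $2^{\Lambda_\N(s)}=\max_\rho\inf_\sigma\max_\tau q_s$, which lies between the two expressions in~\eqref{eq:var}.
These coincide by Sion's theorem~\cite{Sion}, since $q_s$ is convex in $\sigma$ and, by Lieb's theorem~\cite{Lieb}, jointly concave in $(\rho,\tau)$.

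Restricting the last infimum to $\sigma\geq\delta I/|\B|$ multiplies its value by at most $(1-\delta)^{-1}$.
For such $\sigma$, the quantity $\sqrt{q_s}$ is a seminorm in $V$ bounded by $\sqrt{|\A||\B|/\delta}\,\|V\|$.
As $1\leq2^{\Lambda_\N(s)}\leq|\A||\B|$ and $\delta$ is arbitrary, continuity follows.
\end{proof}

We also need some facts about permutations.
For a system $\sS$, Schur--Weyl duality gives $\sS^n=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal P_\lambda$, where a permutation $\pi\in S_n$ acts on $\mathcal P_\lambda$ by an irreducible representation $\lambda(\pi)$ of dimension $d_\lambda$.
Define
\[
\Omega_\sS\coloneqq\bigoplus_\lambda\frac{I}{d_\lambda}
=\frac1{n!}\sum_{\lambda,\pi}\tr[\lambda(\pi)]\,\pi_\sS ,
\qquad d\coloneqq|\A||\B|^2,\qquad t\coloneqq(n+1)^{d^2}.
\]
The operator $\Omega_\sS$ commutes with permutations and with permutation-invariant operators.
Hence $\Omega_\sS$, $\Omega_{\sS'}$ and $\Omega_{\sS\sS'}$ commute.
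Since $\tr\lambda(\pi)=\tr\lambda(\pi^{-1})$, the operators $\Omega_\sS$ and $\Omega_{\sS'}$ agree on the invariant vectors of $(\sS\sS')^n$.
An invariant $Y\geq0$ has the form $\bigoplus_\lambda Y_\lambda\otimes I$, and the invariant operators span a space of dimension at most $(n+1)^{|\sS|^2}$.
For $|\sS|\leq d$ this gives
\begin{equation}\label{eq:omega}
Y\leq(\tr Y)\,\Omega_\sS,\qquad \|Y\|\leq\tr[Y\Omega_\sS],\qquad \tr\Omega_\sS\leq t .
\end{equation}
Finally, set
\[
X_{\B\E}\coloneqq\Omega_{\B\E}^{-1}\,\Omega_\B^{-1}\,\Omega_\E,\qquad
X_{\R\B}\coloneqq\Omega_\R^{-1}\,\Omega_\B^{-1}\,\Omega_{\R\B}.
\]
Both act as $\Omega_\R^{-1}\Omega_\B^{-1}\Omega_\E$ on the invariant vectors of $(\R\B\E)^n$.
The observable $\frac1n\log X$ plays the role of the empirical mutual information.

\section{Black-Box Simulation via State Splitting}\label{sec:oneshot}
In our protocol Alice makes $n$ calls in parallel.
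We can therefore treat any channel $\N_n$ from $\A^n$ to $\B^n$ that commutes with permutations, of which $\N^{\otimes n}$ is one example.
The Choi operator of such a channel is invariant, so its canonical dilation $V_n:\A^n\to\B^n\E^n$ satisfies $V_n\pi_\A=\pi_\B\pi_\E V_n$.

The first step gives Alice a substitute for the environment.
It is due to~\cite{GMZFL,YNM}, and we include the short proof.

\begin{lemma}\label{lem:dil}
There is a circuit, independent of $\N_n$, that uses $\N_n$ once and implements the isometry $V_n$ followed by $U^{\otimes n}$ on $\E^n$, with $U$ an unrevealed Haar-random unitary.
\end{lemma}
\begin{proof}
Prepare a register $\mathsf C$ in the uniform superposition of all $\pi\in S_n$.
Apply $\pi_\A$ controlled on $\mathsf C$, then $\N_n$, then $\pi_\B^{-1}$ controlled on $\mathsf C$.
Including the inaccessible environment, the result is the isometry $\frac1{\sqrt{n!}}\sum_\pi\ket\pi_{\mathsf C}\otimes\pi_\E V_n$.
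The vectors $\ket{\lambda,i,j}_{\mathsf C}\coloneqq\sqrt{d_\lambda/n!}\sum_\pi\lambda(\pi)_{ij}\ket\pi$ form an orthonormal basis.
In a Schur--Weyl basis of $\E^n$,
\[
\frac1{\sqrt{n!}}\sum_\pi\ket\pi_{\mathsf C}\otimes\pi_\E\ket{\lambda,u,j}
=\frac1{\sqrt{d_\lambda}}\sum_i\ket{\lambda,i,j}_{\mathsf C}\otimes\ket{\lambda,u,i}.
\]
After the environment is traced out, $\mathsf C$ holds the measured label $\lambda$ and, in the index $j$, the former content of $\mathcal P_\lambda$.
Discard the index $i$ and append a maximally mixed state on $\mathcal U_\lambda$.
By Schur's lemma, the resulting map on $\E^n$ is the average over $U^{\otimes n}$.
\end{proof}

The second step is one splitting protocol for all states.

\begin{lemma}\label{lem:split}
For all $n$ and $M$ there is an entanglement-assisted protocol with $M$ messages, in which Alice starts with $\B^n\E^n$ and Bob ends with $\B^n$, with the following property.
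For every state $\phi$ of $\B^n\E^n$ and a reference $\R'$, and every $s\in(0,1)$, the output $\widetilde\phi$ satisfies
\[
1-F(\widetilde\phi_{\R'\B^n},\phi_{\R'\B^n})\leq4t^3M^{-s}\tr[\phi\,X_{\B\E}^s].
\]
\end{lemma}
\begin{proof}
We run the protocol of~\cite{ADJ} as designed for the states
\[
\xi\coloneqq\frac{\Xi}{\tr\Xi},\quad\text{where }\ \Xi\coloneqq\Omega_{\B\E}X_{\B\E}^{-1}=\Omega_{\B\E}^2\Omega_\B\Omega_\E^{-1},
\qquad\text{and}\qquad\omega\coloneqq\frac{\Omega_\B}{\tr\Omega_\B}.
\]
Purify $\xi$ on $\R'$ and let $g\coloneqq2^{\tD_2(\xi_{\R'\B^n}\|\xi_{\R'}\otimes\omega)}$.
Passing to the $\E^n$ marginal as in Lemma~\ref{lem:var}, we get $g=\|\tr_{\B^n}[\omega^{-1/2}\xi^{1/2}]\|_2^2$.
The operator $Y\coloneqq\tr_{\B^n}\Omega_{\B\E}$ is invariant and has trace at most $t$, so $Y\leq t\Omega_\E$ by~\eqref{eq:omega}.
Therefore
\begin{equation}\label{eq:g}
g\tr\Xi=\tr\Omega_\B\cdot\tr[Y^2\Omega_\E^{-1}]\leq t^3 .
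\end{equation}

The parties share $M$ purifications of $\omega$, with Bob's halves in $\K_1,\dots,\K_M\cong\B^n$.
Consider
\[
\theta_0\coloneqq\xi_{\R'}\otimes\omega^{\otimes M},\qquad
\theta_1\coloneqq\frac1M\sum_m\xi_{\R'\K_m}\otimes\bigotimes_{j\neq m}\omega_{\K_j}.
\]
When $\tr[(\theta_0^{-1/4}\theta_1\theta_0^{-1/4})^2]$ is expanded as a double sum, each diagonal term equals $g/M^2$ and each other term equals $1/M^2$ (see also~\cite{Gour}).
Since $\tD_{1/2}\leq\tD_2$, it follows that $\sqrt{F(\theta_1,\theta_0)}\geq(1+g/M)^{-1/2}\geq1-g/(2M)$.

Define an ideal isometry $W$ on $\B^n\E^n$ as follows.
It creates a uniform superposition of labels $m$ on Alice's side, puts the content of $\B^n$ in $\K_m$, leaves $\E^n$ with Alice, and fills the other $M-1$ pairs with purifications of $\omega$.
Alice's remaining registers are blank.
The marginal of $W\ket\xi$ on $\R'\K_1\cdots\K_M$ is $\theta_1$, whereas the initial marginal is $\theta_0$.
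By Uhlmann's theorem, Alice has a local isometry that reaches the overlap $\sqrt{F(\theta_1,\theta_0)}$ with $W\ket\xi$.
Let $\widetilde W$ append the shared state and apply this isometry, and put $D\coloneqq(W-\widetilde W)^\dagger(W-\widetilde W)$.
Then $0\leq D\leq4$ and $\tr[\xi D]\leq g/M$, so $\tr[\Xi D]\leq t^3/M$ by~\eqref{eq:g}.

In the protocol, the parties draw a common uniform $\pi\in S_n$ from further shared entanglement.
Alice applies $\pi_{\B\E}$ and her isometry, measures $m$, and sends it.
Bob applies $\pi^{-1}$ to $\K_m$ and outputs it.
With $W$ in place of $\widetilde W$, the output would be exactly $\phi_{\R'\B^n}$.
Monotonicity and concavity of $\sqrt F$ thus give
$1-F\leq2(1-\sqrt F)\leq\tr[\phi\bar D]$, where $\bar D$ is the average of $\pi_{\B\E}^\dagger D\pi_{\B\E}$.

The operator $X_{\B\E}^{-1/2}\bar DX_{\B\E}^{-1/2}$ is invariant.
By~\eqref{eq:omega}, its norm is at most $\tr[\Xi\bar D]=\tr[\Xi D]\leq t^3/M$.
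Hence $\bar D\leq t^3X_{\B\E}/M$.
Operator monotonicity of $x^s$ now yields $\bar D\leq4^{1-s}\bar D^s\leq4t^3M^{-s}X_{\B\E}^s$.
\end{proof}

\begin{proposition}\label{prop:ach}
For all $n$ and $M$ there is an $(n,n,M)$ black-box protocol, with all calls made by Alice in parallel, such that for every channel $\N$ from $\A$ to $\B$ and every $\alpha>1$,
\begin{equation}\label{eq:ach}
\epsilon(\N)^2\leq4(n+1)^{4d^2}\,2^{-\frac{\alpha-1}{\alpha}\left(\log M-n\tI_\alpha(\N)\right)}.
\end{equation}
If the $n$ slots are filled by a channel $\N_n$ that commutes with permutations, the protocol simulates $\N_n$ with the same bound, with $\tI_\alpha(\N_n)$ in place of $n\tI_\alpha(\N)$.
\end{proposition}
\begin{proof}
Alice runs the circuit of Lemma~\ref{lem:dil}, and the parties then apply Lemma~\ref{lem:split}.
The random unitary does not affect the marginal on the reference and $\B^n$, and it commutes with $X_{\B\E}$.
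So the infidelity on any input is at most $4t^3M^{-s}\|V_n^\dagger X_{\B\E}^sV_n\|$.
By~\eqref{eq:omega} and $\Omega_{\B\E}V_n=V_n\Omega_\A$,
\[
\|V_n^\dagger X_{\B\E}^sV_n\|
\leq\tr\big[V_n\Omega_\A^{1-s}V_n^\dagger(\Omega_\B^{-s}\otimes\Omega_\E^s)\big]
\leq t\,q_s(\rho,\tau,\Omega_\B).
\]
Here $q_s$ refers to $V_n$, and $\rho$ and $\tau$ are $\Omega_\A$ and $\Omega_\E$ normalized to unit trace.
For any state $\sigma>0$ on $\B^n$, its permutation average satisfies $\bar\sigma\leq\Omega_\B$.
By convexity, $q_s(\rho,\tau,\sigma)\geq q_s(\rho,\tau,\bar\sigma)\geq q_s(\rho,\tau,\Omega_\B)$.
Lemma~\ref{lem:var} therefore gives $q_s(\rho,\tau,\Omega_\B)\leq2^{s\tI_\alpha(\N_n)}$.
This proves the second claim, and the first follows by additivity.
\end{proof}

The same observable gives a constraint that holds whether or not the simulation is accurate.

\begin{proposition}\label{prop:conv}
Let $\widetilde\rho$ be the state of $\R^n\B^n$ produced by any $(n,N,M)$ protocol, with any channel in its slots, from the $n$th tensor power of a state of $\R\A$.
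Then $\tr[\widetilde\rho\,X_{\R\B}]\leq tM$.
\end{proposition}
\begin{proof}
We begin as in~\cite[Proposition~4]{CJT}.
The subnormalized states of $\R^n\K$ belonging to the $M$ messages sum to a product state $\rho_\R^{\otimes n}\otimes\sigma_\K$, so each is bounded by it.
After Bob's operation, $\widetilde\rho\leq M\rho_\R^{\otimes n}\otimes\sigma$ for some state $\sigma$ on $\B^n$.
In the trace against $X_{\R\B}$, we may replace $\sigma$ by its permutation average.
Then~\eqref{eq:omega} gives $\tr[\widetilde\rho X_{\R\B}]\leq M\tr[\Omega_\R\Omega_\B X_{\R\B}]=M\tr\Omega_{\R\B}\leq tM$.
\end{proof}

\section{First-Order Analysis}\label{sec:first}
By Lemma~\ref{lem:var}, the continuity of $\CE$ and Dini's theorem, $\tI_\alpha$ converges to $\CE$ uniformly on the compact set of channels from $\A$ to $\B$.
If $r>\sup_{\N\in\cS}\CE(\N)$, a single $\alpha$ therefore makes~\eqref{eq:ach} exponentially small on all of $\cS$ for $M=\lceil2^{nr}\rceil$.
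In the other direction, a black-box protocol with a fixed $\N\in\cS$ in its slots is an ordinary simulation of $\N^{\otimes n}$.
By~\cite[Theorem~5]{CJT}, this needs rate $\CE(\N)$ at every fixed error below one.
We have proved the following.

\begin{theorem}\label{thm:rate}
Let $\cS$ be any nonempty set of channels from $\A$ to $\B$, and let $\epsilon\in(0,1)$.
Let $M_n$ be the least $M$ with $\epsilon^\star(\cS;n,n,M)\leq\epsilon$.
Then
\[
\lim_{n\to\infty}\frac1n\log M_n=\sup_{\N\in\cS}\CE(\N).
\]
\end{theorem}

If the length of the message may vary, no promise on the channel is needed.
With $\lceil\sqrt n\rceil$ further calls, Alice can estimate $\CE(\N)$ to any fixed accuracy with vanishing failure probability.
She then picks a slightly larger rate from a finite grid and announces it.

\section{Error-Exponent Analysis}\label{sec:exp}
A classical picture explains why an unknown channel should be less reliable to simulate.
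Errors come from rare events on which the empirical mutual information exceeds $r$.
If Alice knows the channel, she can produce such an event on just those occasions when the shared randomness makes it cheap.
A box decides by itself when the event occurs.
To make this precise, we deform $\N$ into a channel for which the event is typical.

Given $s\in(0,1)$ and positive definite states $\rho,\sigma,\tau$ on $\A,\B,\E$, write $\iota\coloneqq\tI_\alpha(\N)$ and
\begin{equation}\label{eq:Vz}
V_z\coloneqq2^{-z\iota/2}\,(\sigma^{-z/2}\otimes\tau^{z/2})\,V\rho^{-z/2},\qquad z\in\mathbb C.
\end{equation}
We call $(s,\rho,\sigma,\tau)$ a \emph{tilt} of $\N$ if $V_s$ is an isometry and $V_s\rho V_s^\dagger$ has marginals $\sigma$ and $\tau$.
The \emph{rate} of the tilt is $r'\coloneqq H(\rho)+H(\sigma)-H(\tau)$, where $H$ is the von Neumann entropy.
We call $\N$ \emph{generic} if $J>0$ and $J$ commutes with no operator $P_\R\otimes I_\B$ in which $P$ is a projector other than $0$ and $I$.

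\begin{lemma}\label{lem:tilt}
Let $|\B|\geq2$. Generic channels are dense, and a generic channel $\N$ has a tilt of every rate $r'\in(\CE(\N),\rc(\N))$.
\end{lemma}

The proof is in Appendix~\ref{app:tilt}.
Now fix a tilt and put $\kappa\coloneqq r'-\iota$, so that $s\kappa\leq e_\N(r')$.
Let $\ket{\Psi_z}\coloneqq\ket{V_z\rho^{1/2}}$.
Let $T$ be the spectral projector of $X_{\R\B}$ for the eigenvalues that are at least $2^{nr'-n^{2/3}}$.

\begin{lemma}\label{lem:ideal}
There is a constant $c$ such that, for all sufficiently small $\eta>0$,
\begin{align}
\|T\ket{\Psi_0}^{\otimes n}\|^2&\geq2^{-ns\kappa-o(n)},\label{eq:low}\\
\sup_{\operatorname{Re}z=-\eta}\|T\ket{\Psi_z}^{\otimes n}\|^2&\leq2^{-n(s+\eta)\kappa+nc\eta^2+o(n)}.\label{eq:up}
\end{align}
\end{lemma}
\begin{proof}
Let $\ell\coloneqq-\log\rho_\R-\log\sigma_\B+\log\tau_\E$, so that $\ket{\Psi_z}=2^{z(\ell-\iota)/2}\ket{\Psi_0}$.
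The sum $L$ of $\ell$ over the $n$ copies commutes with $X_{\R\B}$.
The unit vector $\ket{\Psi_s}$ has marginals $\rho_\R$, $\sigma$ and $\tau$, so $\bra{\Psi_s}\ell\ket{\Psi_s}=r'$.

For a state $\nu$ on $\sS\in\{\R,\B,\E\}$, measure the commuting operators $\nu^{\otimes n}\leq\Omega_\sS$ in the state $\nu^{\otimes n}$.
By~\eqref{eq:omega}, their ratio $\Omega_\sS/\nu^{\otimes n}$ exceeds $nt$ with probability at most $1/n$.
Together with Chebyshev's inequality, this shows that $-\log\Omega_\sS=nH(\nu)+O(\sqrt n)$ in probability.
Consequently, in the state $\ket{\Psi_s}^{\otimes n}$, the events $T$ and $L\leq nr'+n^{2/3}$ both occur with probability tending to one.
Inequality~\eqref{eq:low} now follows from
\[
\|T\ket{\Psi_0}^{\otimes n}\|^2=\bra{\Psi_s}^{\otimes n}\,T\,2^{-s(L-n\iota)}\ket{\Psi_s}^{\otimes n}.
\]

The norm in~\eqref{eq:up} depends only on $x=\operatorname{Re}z$, since $L$ commutes with $T$.
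Let $Z_x$ be the $\E$ marginal of $(\rho_\R\otimes\sigma)^{-s/2}\ket{\Psi_x}$.
We have $T\leq2^{-nsr'+o(n)}X_{\R\B}^s$ and $\Omega_\R^{-s}\Omega_\B^{-s}\leq(\rho_\R^{-s}\otimes\sigma^{-s})^{\otimes n}$.
With H\"older's inequality, these give
\begin{equation}\label{eq:holder}
\|T\ket{\Psi_x}^{\otimes n}\|^2\leq2^{-nsr'+o(n)}\tr[\Omega_\E^sZ_x^{\otimes n}]\leq2^{-nsr'+o(n)}\,t^s\,\|Z_x\|_\alpha^n .
\end{equation}
Because $\ket{\Psi_s}$ has $\E$ marginal $\tau$, we have $Z_0=2^{s\iota}\tau^{1-s}>0$.
At this point the norm $\|\cdot\|_\alpha$ is smooth, with value $2^{s\iota}$ and gradient $\tau^s$.
Also $\tr[\tau^sZ_x]=2^{s\iota}\bra{\Psi_s}2^{x(\ell-\iota)}\ket{\Psi_s}$.
Hence $\log\|Z_x\|_\alpha=s\iota+x\kappa+O(x^2)$.
Inserting $x=-\eta$ in~\eqref{eq:holder} proves~\eqref{eq:up}.
\end{proof}

Call a set $\cS$ of channels \emph{unitarily invariant} if it is closed under composition with unitaries on the input and on the output.
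For example, each set $\{\N:\CE(\N)<r\}$ is open and unitarily invariant.

\begin{proposition}\label{prop:exp}
Let $\cS$ be open and unitarily invariant, and let $|\B|\geq2$.
Suppose that a generic $\N\in\cS$ has a tilt of rate $r'>r\geq0$.
If $N_n\leq n+o(n)$, then
\[
\limsup_{n\to\infty}-\frac1n\log\epsilon^\star(\cS;n,N_n,\lceil2^{nr}\rceil)^2\leq s\kappa\leq e_\N(r').
\]
\end{proposition}
\begin{proof}
Suppose not.
Then for some $\gamma>0$ and infinitely many $n$, there is a protocol whose error on $\cS$ is at most $\epsilon_n$, where $\epsilon_n^2=2^{-n(s\kappa+\gamma)}$.
We consider only these $n$, and add idle calls so that $N=N_n\geq n$.

Purify all operations of the protocol and feed it $n$ copies of $(I\otimes\rho^{1/2})\sum_i\ket{ii}$.
Put an arbitrary operator $W:\A\to\B\E$ in every slot, with a fresh copy of $\E$ each time.
The final vector $\Gamma(W)$ is a homogeneous polynomial of degree $N$ in the entries of $W$.
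If $W$ is an isometry, the marginal of $\Gamma(W)$ on $\R^n\B^n$ is the output of the protocol for the channel dilated by $W$.
If this channel lies in $\cS$, then Uhlmann's theorem gives, for every operator $Y$ on $\R^n\B^n$,
\begin{equation}\label{eq:acc}
\Big|\,\|Y\Gamma(W)\|-\|Y\ket{W\rho^{1/2}}^{\otimes n}\|\,\Big|\leq\sqrt2\,\epsilon_n\|Y\|.
\end{equation}
The function $h(z)\coloneqq T\,\Gamma(V_z)$ is entire and bounded on vertical strips.
We estimate it in three places.

\emph{The point $z=0$.}
By~\eqref{eq:acc}, \eqref{eq:low} and $\gamma>0$,
\begin{equation}\label{eq:h0}
\|h(0)\|^2\geq2^{-ns\kappa-o(n)}.
\end{equation}

\emph{The line $\operatorname{Re}z=s$.}
Here $V_z$ is an isometry, although its channel need not lie in $\cS$.
Proposition~\ref{prop:conv} and Markov's inequality give
\begin{equation}\label{eq:hs}
\|h(z)\|^2\leq2^{n(r-r')+o(n)}.
\end{equation}

\emph{The line $\operatorname{Re}z=-\eta$.}
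Here $V_z$ is in general not proportional to an isometry, so~\eqref{eq:acc} does not apply.
We place a multiple of it at the center of a disc whose boundary consists of isometries.
Let $b\coloneqq\|V_{-\eta}\|$ and $W_0\coloneqq V_{-\eta}/b$.
Since $|\B\E|\geq2|\A|$, there is an operator $G:\A\to\B\E$ with $W_0^\dagger G=0$ and $G^\dagger G=I-W_0^\dagger W_0$.
Then $W_0+\zeta G$ is an isometry whenever $|\zeta|=1$.
As $\eta\to0$, we have $b\to1$, $W_0\to V$ and $G\to0$.
Because $J>0$ and $\rho>0$, the vector $\ket{V\rho^{1/2}}$ has full Schmidt rank between the systems $\R\B$ and $\E$, which have equal dimension.
For small $\eta$ there is therefore an operator $Q$ on $\R\B$ with
\[
Q\ket{W_0\rho^{1/2}}=\ket{G\rho^{1/2}},\qquad\text{and }\|Q\|\to0\text{ as }\eta\to0 .
\]

For $z=-\eta+iy$, write $V_z=U'V_{-\eta}U$, where $U=\rho^{-iy/2}$ and $U'$ is a product unitary on $\B\E$.
Set $W(\zeta)\coloneqq U'(W_0+\zeta G)U$, so that $W(0)=V_z/b$.
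Since $\cS$ is open and unitarily invariant, for small $\eta$ the isometry $W(\zeta)$ dilates a channel in $\cS$ for all $y$ and all $|\zeta|=1$.
Since $U$ commutes with $\rho$,
\[
\ket{W(\zeta)\rho^{1/2}}=(I+\zeta Q')\ket{W(0)\rho^{1/2}},
\]
where $Q'$ is $Q$ conjugated by a unitary on $\R\B$.
The function
$\zeta\mapsto T\big((I+\zeta Q')^{-1}\big)^{\otimes n}\,\Gamma(W(\zeta))$
is holomorphic on the closed unit disc, and its value at the center is $b^{-N}h(z)$.
On the boundary, we bound it by~\eqref{eq:acc} with $Y=T((I+\zeta Q')^{-1})^{\otimes n}$.
The maximum principle then gives
\[
\|h(z)\|\leq b^{N-n}\,\|T\ket{\Psi_z}^{\otimes n}\|+\sqrt2\,\epsilon_n\,b^N(1-\|Q\|)^{-n}.
\]
The factor $b^{N-n}$ is $2^{o(n)}$.
As $\gamma>0$, the square of the last term is at most $2^{-n(s+\eta)\kappa+o(n)}$ once $\eta$ is small enough.
With~\eqref{eq:up}, we obtain, uniformly in $y$,
\begin{equation}\label{eq:heta}
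\|h(z)\|^2\leq2^{-n(s+\eta)\kappa+nc\eta^2+o(n)}.
\end{equation}

Apply Hadamard's three-lines theorem on the strip $-\eta\leq\operatorname{Re}z\leq s$, and let $n\to\infty$.
From~\eqref{eq:h0}, \eqref{eq:hs} and~\eqref{eq:heta},
\[
-s\kappa\leq\frac{s}{s+\eta}\big(-(s+\eta)\kappa+c\eta^2\big)+\frac{\eta}{s+\eta}(r-r').
\]
This says that $r'-r\leq cs\eta$, which is false for small $\eta$.
\end{proof}

It remains to remove the genericity assumption.
Let $\cS_\delta(\N)$ be the set of channels at diamond distance less than $\delta$ from some channel obtained from $\N$ by input and output unitaries.

\begin{theorem}\label{thm:exp}
Let $\N$ be a finite-dimensional channel, let $\CE(\N)<r<\rc(\N)$, and let $n\leq N_n\leq n+o(n)$.
For every open, unitarily invariant set $\cS$ containing $\N$,
\begin{equation}\label{eq:final}
\limsup_{n\to\infty}-\frac1n\log\epsilon^\star(\cS;n,N_n,\lceil2^{nr}\rceil)^2\leq e_\N(r).
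\end{equation}
Consequently, with either $\liminf$ or $\limsup$ as the inner limit,
\[
\lim_{\delta\downarrow0}\ \lim_{n\to\infty}-\frac1n\log\epsilon^\star(\cS_\delta(\N);n,N_n,\lceil2^{nr}\rceil)^2
=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big(r-\tI_\alpha(\N)\big).
\]
This value is attained by the protocol of Proposition~\ref{prop:ach}, which does not depend on $\N$.
\end{theorem}
\begin{proof}
The hypothesis on $r$ forces $|\B|\geq2$.
Pick $r'\in(r,\rc(\N))$.
By Lemma~\ref{lem:var}, every channel $\N'$ close enough to $\N$ satisfies $\CE(\N')<r'<\rc(\N')$, and it lies in $\cS$.
If $\N'$ is generic, Lemma~\ref{lem:tilt} and Proposition~\ref{prop:exp} bound the left side of~\eqref{eq:final} by $e_{\N'}(r')$.
By Lemma~\ref{lem:var}, this quantity is jointly continuous in $\N'$ and $r'$.
Letting $\N'\to\N$ and $r'\downarrow r$ proves~\eqref{eq:final}.
Proposition~\ref{prop:ach} achieves the exponent $\inf\{e_{\N'}(r):\N'\in\cS_\delta(\N)\}$.
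By continuity and unitary invariance, this tends to $e_\N(r)$ as $\delta\downarrow0$.
\end{proof}

For a known channel, Li and Yao~\cite[Theorem~4]{LY} achieve the infidelity exponent $\sup_{1<\alpha\leq2}(\alpha-1)(r-\tI_\alpha(\N))$.
Suppose that $\CE(\N)<r<\tI_2(\N)$.
Then Theorem~\ref{thm:exp} applies, and the supremum in~\eqref{eq:e} is positive and attained at some $\alpha^\star\in(1,2)$.
The exponent for the known channel is at least $\alpha^\star e_\N(r)$, so the loss is strict.

For an example, take a qubit Pauli channel with error distribution $p$.
By symmetry, $\rho$ and $\sigma$ in~\eqref{eq:var} can be taken maximally mixed, so $\tI_\alpha=2-H_\alpha(p)$, where $H_\alpha$ is the R\'enyi entropy.
If $p$ has a unique largest entry, then $\rc=2$, the rate at which teleportation is exact.
For such channels, Theorem~\ref{thm:exp} covers every rate between the capacity and perfect simulation.
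For general channels, we do not determine the exponent above $\rc$.
We also leave open the exponent with linearly many extra calls, and for promises that are not unitarily invariant.

\appendices
\section{Proof of Lemma~\ref{lem:tilt}}\label{app:tilt}
\begin{proof}
\emph{Density.}
Mixing with the completely depolarizing channel makes $J>0$.
Write $J=\sum_{j,k}J_{jk}\otimes\ket j\bra k_\B$.
Add a small Hermitian operator to $J_{00}$ and subtract it from $J_{11}$, so that $J_{00}$ has simple spectrum.
Then perturb $J_{01}=J_{10}^\dagger$ so that none of its entries vanishes in the eigenbasis of $J_{00}$.
The result is a positive definite Choi operator of a channel, and only the projectors $0$ and $I$ commute with both $J_{00}$ and $J_{01}$.

\emph{Saddle points exist.}
Let $\N$ be generic, and write $\Lambda=\Lambda_\N$.
Taking $\rho$ and $\tau$ maximally mixed shows that
$\max_{\rho,\tau}q_s\geq\tr[\N(I)\sigma^{-s}]/|\E|$, and $\N(I)>0$.
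So the outer infimum in~\eqref{eq:var} is attained.
Its minimizers stay in a compact set of positive definite states when $s$ ranges over a compact subset of $(0,1)$.
By~\eqref{eq:var}, $q_s$ has saddle points $(\rho,\tau,\sigma)$, and by concavity and convexity they form a convex set.

\emph{Every saddle point is a tilt.}
Optimality of $\rho$ and of $\tau$ means equality in H\"older's inequality, that is,
\begin{equation}\label{eq:stat}
V^\dagger(\sigma^{-s}\otimes\tau^s)V=2^{\Lambda(s)}\rho^s,\qquad
\tr_\B[\sigma^{-s}V\rho^{1-s}V^\dagger]=2^{\Lambda(s)}\tau^{1-s}.
\end{equation}
Let $P$ and $P'$ project onto the supports of $\rho$ and $\tau$.
The two equations give $P'V(I-P)=0$ and $(I-P')VP=0$, so $P'V=VP$.
Then $P^T_\R J=\tr_\E[P'\ket V\bra V]$ is Hermitian, which means that $P^T_\R$ commutes with $J$.
Genericity gives $P=I$, and then $P'=I$ because $\ket V$ has full Schmidt rank.
Optimality of $\sigma$ means equality in the reverse H\"older inequality, that is,
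\[
\tr_\E[\tau^sV\rho^{1-s}V^\dagger]=2^{\Lambda(s)}\sigma^{1+s}.
\]
In view of~\eqref{eq:Vz}, this equation and~\eqref{eq:stat} say that $V_s$ is an isometry and that $V_s\rho V_s^\dagger$ has marginals $\sigma$ and $\tau$.
With $\ell$ as in the proof of Lemma~\ref{lem:ideal}, we have $q_u(\rho,\tau,\sigma)=\bra{\Psi_0}2^{u\ell}\ket{\Psi_0}$.
So the rate of this tilt is the derivative of $\log q_u(\rho,\tau,\sigma)$ at $u=s$.

\emph{Every rate occurs.}
Let $\CE(\N)<r'<\rc(\N)$.
The concave function $u\mapsto ur'-\Lambda(u)$ tends to $0$ as $u\downarrow0$, is positive for small $u$, and is decreasing near $1$.
It therefore has a maximizer $s\in(0,1)$.
Take $s_j\to s$ with $s_j\neq s$, and saddle points $(\rho_j,\tau_j,\sigma_j)$ of $q_{s_j}$.
Along a subsequence they converge to a triple $(\rho,\tau,\sigma)$ with $\sigma>0$.
The saddle inequalities pass to the limit, so this triple is a saddle point of $q_s$, and all three states are positive definite.
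By the choice of $s$ and the saddle inequalities at $s_j$ and at $s$,
\[
(s_j-s)\,r'\leq\Lambda(s_j)-\Lambda(s)\leq\log q_{s_j}(\rho_j,\tau_j,\sigma)-\log q_s(\rho_j,\tau_j,\sigma).
\]
Divide by $s_j-s$ and pass to the limit, using that $q$ is smooth at positive definite arguments.
For $s_j\downarrow s$ we obtain a saddle point of $q_s$ of rate at least $r'$, and for $s_j\uparrow s$ one of rate at most $r'$.
The segment between these two consists of saddle points, and the rate is continuous along it.
One of its points is thus a tilt of rate $r'$.
\end{proof}
\end{document}
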